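# The reverse bullwhip effect of fixed non-stockout-probability policies in the lost-sales model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the orders placed in a lost-sales inventory system by the fixed non-stockout-probability ($FP_3$) policy, which sets the stockout probability in the period of arrival of each order equal to $\alpha=1-P_3$. The policy is thought to resemble a constant order policy for long lead times $L$ and a base stock policy for high service levels. We determine where the first behaviour ends. For every log-concave demand density, the order variance vanishes as $L\to\infty$ if and only if $\rho=\log(1/\alpha)/(L+1)$ tends to zero. Smoothing thus persists until stockouts are exponentially rare in the lead time, whereas base stock and projected inventory level policies stop smoothing once $\alpha=o(1/L)$. We also prove that the best $FP_3$-policy is asymptotically cost-optimal for long lead times. For shifted exponential demand we find the exact behaviour near the threshold: the ratio of order variance to demand variance is asymptotic to $\pi^{-1}\rho\log(1/\rho)$, and each order is asymptotically a moving average of past demands with weights decaying as the inverse square root of their age.

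**Subject classifications:** inventory/production: lost sales, lead times, order variability; probability: stochastic orders, random walks

**Key words:** lost-sales model, non-stockout probability, bullwhip effect, log-concave demand

## 1. Introduction

We study a single stockpoint with periodic review, i.i.d. demand, a constant lead time $L$ and lost sales. Constant order ($CO$) policies are asymptotically optimal for long lead times (Goldberg et al. 2016, Xin and Goldberg 2016), and base stock ($BS$) policies for high penalty costs (Huh et al. 2009). For the supplier these are opposite extremes, since the first passes on no variability and the second passes on every sale.

The $FP_3$-policy of van Donselaar et al. (1996), a parametric form of the myopic policy of Morton (1971), fixes the probability $\alpha=1-P_3$ of a stockout in the period in which the order arrives. In the simulations of de Kok and Meijer (2023) it is nearly cost-optimal, and its orders vary much less than demand. This reverse bullwhip effect is weaker under the projected inventory level ($PIL$) policy of van Jaarsveld and Arts (2024). De Kok and Meijer argue informally that $FP_3$ becomes a $CO$-policy as $L\to\infty$ and a $BS$-policy as $\alpha\to0$. These limits conflict when the lead time is long and the service level is high. We ask how much demand variability then reaches the supplier.

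One might expect smoothing to end when a stockout within a lead time becomes unlikely, because the system then looks like a backlog system. That is what happens under the $PIL$-policy. For the $FP_3$-policy we show that the relevant quantity is instead
$$\rho=\frac{\log(1/\alpha)}{L+1}.$$
For log-concave demand, the order variance vanishes if and only if $\rho\to0$ (Theorem 1). This smoothing is compatible with asymptotically minimal cost (Theorem 2). For shifted exponential demand and $L^{-1/6}\le\rho\to0$, we obtain in Theorem 3
$$\frac{\operatorname{Var}(Q)}{\operatorname{Var}(D)}\sim\frac1\pi\,\rho\log\frac1\rho .$$

Analytical bullwhip results mostly concern linear ordering rules with backlogging, as in Chen et al. (2000) and Caldentey et al. (2026). For lost sales, Disney et al. (2021) analyze order-up-to policies with unit lead time, and Morton (1969) bounds the sensitivity of optimal orders to the state. We know of no earlier quantitative analysis of the order variance of the $FP_3$-policy. On costs, the closest results concern the $PIL$-policy. It is asymptotically optimal for long lead times under exponential demand (van Jaarsveld and Arts 2024), and optimal up to an additive constant under general demand (Moradi et al. 2025).

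Section 2 gives the model. Section 3 bounds orders in terms of stockout forecasts. Section 4 proves the threshold and the cost results, Section 5 derives the exact asymptotics, and Section 6 concludes.

## 2. Model

At the start of period $t$ the order $Q_{t-L}$ arrives and $Q_t$ is placed, where $L\ge1$. Demand $D_t$ then occurs, and any excess over the stock is lost. Demands are i.i.d. and nonnegative, with a fixed log-concave density. This includes the shifted exponential distributions and the Erlang mixtures that de Kok and Meijer use for coefficients of variation up to one.

| Symbol | Meaning |
|---|---|
| $\mu,\ \sigma^2,\ d_0$ | mean, variance and essential infimum of demand |
| $\lambda,\ \Lambda^*$ | hazard rate and Cramér rate function of demand |
| $S_k$ | sum of $k$ demands |
| $n$ | $L+1$ |
| $I_t,\ \tilde I_t$ | stock at the start (after arrival) and end of period $t$ |
| $V_t$ | sales, $\min(D_t,I_t)$ |
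| $\mathcal F_t$ | history up to and including the order $Q_t$ |
| $h,\ p$ | unit holding cost and unit penalty cost |

*Table 1. Notation*

We use four classical facts.

* **(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973). In particular $\lambda$ is nondecreasing and $E[D-y\mid D>y]\le\mu$ for $y\ge0$. Demand also has a finite exponential moment.
* **(F2)** Adding an independent variable with log-concave density preserves the likelihood ratio order (Karlin 1968) and the dispersive order (Lewis and Thompson 1981). Here $X\le_{\rm disp}Y$ means that the quantile function of $Y$ minus that of $X$ is nondecreasing.
* **(F3)** For nondecreasing $\varphi$, $E[\varphi(D_1,\dots,D_n)\mid S_n=z]$ is nondecreasing in $z$ (Efron 1965).
* **(F4)** If $X_j\ge0$ is stationary and $X^*=\sup_k(X_1+\dots+X_k)/k$, then $P\{X^*>a\}\le E[X_1]/a$ and $\|X^*\|_2\le2\|X_1\|_2$. These are the maximal ergodic inequalities.

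A *plan* of length $m$ consists of a stock available in its first period and fixed deliveries in the next $m-1$ periods. The period at *lag* $k$ is the one $k$ periods before the last. Let $\xi_k$ be the supply in the last $k$ periods, counting the initial stock as the supply of the first period. Summing demands backwards from the last period, as in de Kok and Meijer (2023), the probability of a stockout in that period is
$$H(\xi)=P\{S_k>\xi_k,\ k=1,\dots,m\}.\tag{1}$$
By (F1), $\log H$ is concave.

The plan at time $t$ has length $n$, with $\xi^t_k=Q_t+\dots+Q_{t-k+1}$ for $k\le L$ and inventory position $\xi_n^t=\xi_L^t+I_t$. The $FP_3$-policy chooses $Q_t$ so that $H(\xi^t)=\alpha$.

Once this equation holds it can be maintained. Indeed, for $Q_{t+1}=d_0$ the event in (1) for $\xi^t$ implies the event for $\xi^{t+1}$, so the required order is at least $d_0$. That order is unique and continuous in the state. Moreover $\xi_n^t\le y_\alpha$, where $P\{S_n>y_\alpha\}=\alpha$. The state is therefore a Feller chain on a compact set and has a stationary distribution. Our results hold for every stationary version, indexed by $t\in\mathbb Z$.

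Mean orders equal mean sales, so (F1) gives
$$0\le\mu-E[Q]\le\mu\alpha.\tag{2}$$
The average cost is $\mathcal C=hE[\tilde I]+p(\mu-E[Q])$, and $\mathcal C^*$ is its minimum over all policies. Positive constants $c,C$ do not depend on $L$ and may change from line to line.

## 3. Stockout forecasts and order sizes

Let $\alpha M_k^t$ be the stockout probability at lag $k$ of the plan at time $t$, for $1\le k\le L$. This forecast equalled $\alpha$ at time $t-k$, so $M^t_k$ is the factor by which the last $k$ demands have revised it. We first show that revisions are small, and then that small revisions exclude large orders.

**Lemma 1.** *We have $E[M_k^t\mid\mathcal F_{t-k}]=1$ and $E[M_k^t\log M_k^t\mid\mathcal F_{t-k}]\le k\rho$.*

*Proof.* The first statement is the tower property. For the second, take any plan of length $m$ with demands $D_1,\dots,D_m$ in time order. Let $A$ be the event of a stockout in its last period, and suppose $u=P(A)>0$. The function $\varphi(d)=P(A\mid D_1=d)/u$ is nondecreasing and has mean one.

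If $D_1>D_j$, exchanging these two demands decreases none of the backward sums in (1), and so preserves $A$. Hence $P\{A,\,D_1>y\ge D_j\}\le P\{A,\,D_j>y\ge D_1\}$ for all $y$. Given $A$, therefore, $D_1$ is stochastically smaller than each $D_j$. With Jensen's inequality,
$$m\,E[\log\varphi(D_1)\mid A]\le\log E\Big[\prod_{j=1}^m\varphi(D_j)\,\Big|\,A\Big]\le\log(1/u).$$

Now take the plan at time $t-k$, and let $U_i$ be the probability of $A$ given its first $i$ demands. Applying the last display to the remaining plan of length $n-i$ gives
$$E[\log(1/U_{i+1})\mid A]\ge\frac{n-i-1}{n-i}\,E[\log(1/U_i)\mid A].$$
Since $U_0=\alpha$, iteration yields $E[\log(U_k/\alpha)\mid A]\le k\rho$. The left side equals $E[(U_k/\alpha)\log(U_k/\alpha)]$, and $U_k/\alpha=M_k^t$. ∎

The next lemma says that frequent stockouts leave little inventory, whatever deliveries produced them. It is an analogue of the stretching lemma for travelling fronts (Bramson 1983). Related comparisons are used for free boundary problems by Carinci et al. (2016).

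**Lemma 2.** *Take two plans, the second of length $J$ and the first at least as long. Suppose that at each lag $1\le k<J$ the stockout probability of the second plan is positive and at least that of the first. Then the stock carried into the last period is stochastically smaller under the second plan.*

*Proof.* Let $X$ and $\bar X$ be the end-of-period stocks of the first and second plan. Just before the second plan starts, $\bar X=0\le_{\rm disp}X$.

If $\bar X\le_{\rm disp}X$, then $\bar X-D\le_{\rm disp}X-D$ by (F2). These variables have densities and connected supports. For any delivery $q$, the quantile function of $(X+q-D)^+$ is continuous, vanishes below the stockout probability, and has the increments of the quantile function of $X-D$ above it. Thus the order passes to the next period whenever the second plan has the larger stockout probability.

By induction the stocks carried into the last period satisfy $\bar X\le_{\rm disp}X$. As $\bar X$ has an atom at zero and $X\ge0$, their quantile functions are ordered. ∎

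As second plan we use a constant supply $q$ in every period, with $q$ interior to the support of demand. Its stockout probability in period $j$ is
$$b_j(q)=P\{S_i>iq,\ i=1,\dots,j\},\qquad b_0(q)=1.$$
The ratios $b_{j+1}/b_j$ are nondecreasing. To see this, let $Z_j$ be $S_j-jq$ conditioned on the displayed event. Then $Z_0=0$ is below $Z_1$ in likelihood ratio order. Adding $D-q$ and conditioning on positivity both preserve this order. Hence $b_{j+1}/b_j=P\{Z_j+D>q\}$ increases with $j$.

The limit $b(q)=\lim_jb_j(q)$ is the stockout probability of the $CO$-policy. It is log-concave in $q$, equals one exactly for $q\le d_0$, is positive for $q<\mu$, and tends to zero as $q\uparrow\mu$. It is therefore a decreasing bijection from $(d_0,\mu)$ onto $(0,1)$. We denote its inverse by $r(\alpha)$.

**Lemma 3.** *Suppose that $m\le n$, $b_m(q)\le\alpha$ and $e^{-\kappa}:=b_m(q)/b_{m-1}(q)<1$. Then*
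$$E\big[((Q_t-q)^+)^2\mid\mathcal F_{t-m}\big]\le\frac{2\rho}{\lambda(q)^2(1-e^{-\kappa})^2}.$$

*Proof.* Put $Y=\max_{1\le k<m}(\log M_k^t-\kappa(k-1))^+$, with $Y=0$ if $m=1$. Let $J\le m$ be the least $j\ge1$ with $b_j\le\alpha e^Y$. For $1\le k<J$, monotonicity of the ratios gives
$$b_{J-k}\ge e^{\kappa(k-1)}b_{J-1}>\alpha e^{Y+\kappa(k-1)}\ge\alpha M_k^t .$$
So Lemma 2 applies to the plan at time $t$ and the constant plan of length $J$. If $Q_t>q$, then, conditionally on $\mathcal F_t$,
$$\alpha=P\{D>X+Q_t\}\le P\{D>\bar X+Q_t\}\le b_J\,e^{-\lambda(q)(Q_t-q)},$$
because $\lambda$ is nondecreasing. Hence $(Q_t-q)^+\le Y/\lambda(q)$.

Let $\Phi(x)=x\log x-x+1\ge0$. For $y\ge z\ge0$ we have $\Phi(e^y)=\int_0^yse^s\,ds\ge e^z(y-z)^2/2$. It follows that
$$Y^2\le2\sum_{1\le k<m}e^{-\kappa(k-1)}\Phi(M^t_k).$$
By Lemma 1 the conditional mean of $\Phi(M_k^t)$ is at most $k\rho$. Summing over $k$ completes the proof. ∎

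## 4. Asymptotic behaviour of the $FP_3$-policy

### 4.1. The smoothing threshold

We can now characterize the service levels at which long lead times remove all order variability.

**Theorem 1 (Smoothing threshold).** *Let $L\to\infty$, and let $\alpha$ depend on $L$ with $\limsup\alpha<1$. The following are equivalent:*

1. $\rho\to0$;
2. $E[(Q-r(\alpha))^2]\to0$;
3. $\operatorname{Var}(Q)\to0$.

*Moreover, there are constants depending only on the demand distribution such that*
$$E[(Q-\mu)^2]\le C(\rho^{1/6}+\alpha)\qquad\text{whenever }\rho\le c.\tag{3}$$

*Proof.* **The bound (3).** Take $q=\mu+\rho^{1/6}$. The ratios $b_{j+1}/b_j$ increase to $\lim b_j^{1/j}$, which is at most $e^{-\Lambda^*(q)}$ by Chernoff's bound. For small $\rho$ we have $\Lambda^*(q)\ge c\rho^{1/3}\ge\rho$. Thus Lemma 3 applies with $m=n$ and $\kappa\ge c\rho^{1/3}$, and yields
$$E[((Q-\mu)^+)^2]\le C\rho^{1/3}.$$
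By (2), $E[(\mu-Q)^+]\le C\rho^{1/6}+\mu\alpha$. Since $(\mu-Q)^+\le\mu$, (3) follows.

**Statement 1 implies statement 2.** Passing to a subsequence, assume $\alpha\to\alpha_0<1$. If $\alpha_0=0$, then $r(\alpha)\to\mu$ and (3) suffices.

Otherwise put $r=r(\alpha_0)$ and fix $q\in(r,\mu)$. Choose $\alpha'\in(b(q),\alpha_0)$, and let $m$ be the least index with $b_m(q)\le\alpha'$. For large $L$, Lemma 3 gives
$$E\big[((Q_t-q)^+)^2\mid\mathcal F_{t-m}\big]\le C_q\,\rho.\tag{4}$$
As $q$ is arbitrary, $E[((Q-r)^+)^2]\to0$. It remains to show that $A=\{Q_t\le r-\eta\}$ has vanishing probability for each $\eta>0$.

By (F4), with probability tending to one, $Q_{t-1}+\dots+Q_{t-k}\le kq$ for all $k$. Let $S_k$ sum demands backwards from period $t+L$. Almost surely some earlier period had a stockout, so period $t+L$ has one if $S_k>Q_t+\dots+Q_{t-k+1}$ for all $k\ge1$. The sums with $k\le n$ are independent of $A$, and $P\{S_k\le kq\text{ for some }k>n\}\to0$. Therefore
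$$\alpha P(A)\ge P(A)\,P\{S_k>kq-\eta\text{ for all }k\}-o(1).$$
Splitting on the first demand shows that the last probability is at least $b(q)(1+P\{q-\eta<D\le q\})$. This exceeds $\alpha_0$ when $q$ is close to $r$, so $P(A)\to0$.

**Statement 2 implies statement 3** trivially.

**Statement 3 implies statement 1.** Suppose that $\operatorname{Var}(Q)\to0$ along a subsequence with $\rho\ge\rho_0>0$. By (2), $E|Q-\mu|\to0$. We show that the inventory position is confined to an interval of bounded length, which nearly constant orders cannot achieve.

Choose $\mu<a_1<a_2<a_3<a_4$ close to $\mu$, with $\Lambda^*(a_4)<\rho_0$. Cramér's theorem gives $y_\alpha\ge na_4$ for large $n$. Let $A=\{S_k>ka_1,\ 1\le k<n\}$.

Tilt the demand density exponentially to have mean $a_2$. Under the tilted law, $P(A)$ is bounded away from zero and $P\{S_n>na_3\}\to0$. Tilting does not change the conditional law given $S_n$. By (F3), there is therefore a $\pi_0>0$ such that, for large $n$,
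$$P(A\mid S_n=z)\ge\pi_0\qquad\text{for all }z\ge na_3.$$

Under the original law, $\log P\{S_n>z\}$ is concave in $z$, is zero at $z=0$, and is at most $-n\Lambda^*(a_3)$ at $z=na_3$. Beyond $na_3$ its slope is thus at most $-\Lambda^*(a_3)/a_3$. Hence there is a $C_0$, independent of $n$, with
$$P\{A,\ S_n>y_\alpha-C_0\}\ge\pi_0P\{S_n>y_\alpha-C_0\}>\alpha .$$

By (F4), with probability tending to one, $\xi_k^t\le ka_1$ for all $k<n$. In that case $H(\xi^t)=\alpha$ forces $y_\alpha-C_0<\xi_n^t\le y_\alpha$. However, for fixed $m$,
$$\xi_n^{t+m}-\xi_n^t=\sum_{j=1}^m(Q_{t+j}-V_{t+j-1})$$
converges in distribution to $m\mu-S_m$. Choosing $m$ with $P\{|m\mu-S_m|>C_0\}>0$ gives a contradiction. ∎

### 4.2. Base stock and projected inventory level policies

These two policies stop smoothing much earlier.

**Proposition 1.** *Under a stationary $BS$- or $PIL$-policy with long-run stockout probability $\alpha$,*
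$$E|Q_{t+1}-D_t|\le(2L+1)\mu\alpha .$$
*In particular, $\liminf\operatorname{Var}(Q)\ge\sigma^2$ if $L\alpha\to0$.*

*Proof.* We have $Q_{t+1}=V_t+\xi_n^{t+1}-\xi_n^t$ and $E[D_t-V_t]\le\mu\alpha$. A $BS$-policy keeps $\xi^t_n$ constant. A $PIL$-policy keeps
$$E[I_{t+L}\mid\mathcal F_t]=\xi_n^t-L\mu+\sum_{j=0}^{L-1}E[D_{t+j}-V_{t+j}\mid\mathcal F_t]$$
constant (van Jaarsveld and Arts 2024, Lemma 1). The sum is nonnegative with mean at most $L\mu\alpha$, which proves the inequality. The last claim follows because variance is lower semicontinuous under convergence in distribution. ∎

### 4.3. Costs

Next we show that the smoothing has no asymptotic cost, both where $CO$-policies are good and where they are poor.

**Theorem 2 (Asymptotic optimality).** *Fix $h$ and let $L\to\infty$.*

*(a) For fixed $p$, the infimum over $\alpha$ of the $FP_3$ cost is asymptotic to $\mathcal C^*$.*

*(b) If $\log L=o(\log p)$ and $\log p=o(L)$, the $FP_3$-policy with $\alpha=h/(p+h)$ has $\operatorname{Var}(Q)\to0$ and $\mathcal C\sim\mathcal C^*\sim h\sigma\sqrt{2L\log p}$.*

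*Proof.* (a) The best $CO$ cost is asymptotic to $\mathcal C^*$ (Xin and Goldberg 2016), and it is the infimum over order sizes in $(d_0,\mu)$. So it suffices to show that, for fixed $\alpha$, the $FP_3$ cost tends to the cost of the constant order $r=r(\alpha)$.

We have $\tilde I=\sup_{k\ge0}(A_k-S_k)$, where $A_k$ and $S_k$ sum the last $k$ arrivals and demands. Theorem 1 gives convergence of $E[Q]$ and of the expected maximum over any bounded range of $k$. We must control large $k$.

Fix $r<q<q'<q''<\mu$. Orders are bounded by the $P_3$-quantile of demand, so (4) implies $E[e^{mQ_t}\mid\mathcal F_{t-m}]\le e^{mq'}$ for large $L$. Hölder's inequality over the residue classes modulo $m$ gives $E[e^{A_k}]\le e^{kq'}$. Thus
$$E[(A_k-S_k)^+]\le e^{-k(q''-q')}+E[(kq''-S_k)^+].$$
The right side is summable and independent of $L$, which proves (a).

(b) The variance vanishes by Theorem 1. Put $z=\sigma\sqrt{2n\log p}$. The moderate deviation principle gives $P\{S_n>n\mu+az\}=p^{-a^2+o(1)}$ for fixed $a>0$, so $y_\alpha-n\mu\sim z$. From $E[\tilde I]=E[\xi_n]-nE[Q]$ and (2),
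$$\mathcal C\le h(y_\alpha-n\mu)+(nh+p)\mu\alpha\sim hz.$$
Janakiraman et al. (2007) prove that
$$\mathcal C^*\ge\min_y\big\{hE[(y-S_n)^+]+(p/n)E[(S_n-y)^+]\big\}.$$
If $y\ge n\mu+(1-2\epsilon)z$, the first term is at least $(1-2\epsilon)hz$. Otherwise the second is at least $\epsilon z\,p^{1-(1-\epsilon)^2+o(1)}/n$, which eventually exceeds $hz$. ∎

In case (b) the best $CO$ cost is asymptotic to $\sigma\sqrt{2hp}$ (Moradi et al. 2025). The vanishing fluctuations of the $FP_3$ orders thus reduce cost by an unbounded factor.

## 5. The bullwhip ratio for shifted exponential demand

Now let demand be shifted exponential. Since $Q_t\ge d_0$, we can subtract $d_0$ from demands and orders and rescale, so that demand is exponential with mean one. Throughout this section $L$ is large and $L^{-1/6}\le\rho\to0$. Define $\theta\in(0,1)$ by
$$\rho=\frac{\theta}{1-\theta}+\log(1-\theta).$$
Then $\theta\sim\sqrt{2\rho}$ and $\theta\ge n^{-1/12}$. Put
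$$\ell=\log n,\quad K=\lfloor\theta^{-2}\rfloor,\quad N=\lceil\theta^{-2}\ell^3\rceil,\quad R_t=Q_t-1,\quad \hat M_k^t=\prod_{i=1}^k(1-\theta)e^{\theta D_{t-i}}.$$

### 5.1. Orders as weighted averages

Condition the plan at time $t$ on a stockout in its last period. For $k\le L$, let $w_k^t$ be the probability that the preceding stockout is at lag $k$. Let $w_n^t$ be the probability that there is no preceding stockout. Then
$$w_k^t=M_k^tf_k^t,\qquad k\le L,$$
where $f_k^t$ is the probability that the plan with supplies $Q_{t-k+1},\dots,Q_t$ has its first stockout in its last period.

**Lemma 4.** *For every $t$,*
$$\sum_{k=1}^Lw_k^{t+1}Q_{t+1-k}+w_n^{t+1}V_t\ \le\ Q_{t+1}\ \le\ \sum_{k=1}^Lw_k^tQ_{t+1-k}+w_n^tV_t .$$

*Proof.* The stock available in the last period of a plan is $Y=\max_k(\xi_k-S_k+S_1)$. The maximizer is almost surely unique. It is the lag of the preceding stockout, or $n$ if there is none. Since $H(\xi)=E[e^{-Y}]$, we get $\partial_k\log H=-w_k$.

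The vector $\xi^{t+1}-\xi^t$ has entries $Q_{t+1}-Q_{t+1-k}$ for $k\le L$, and last entry $Q_{t+1}-V_t$. The concave function $\log H$ takes the same value at $\xi^t$ and $\xi^{t+1}$. Its tangent inequalities at these two points are the claim. ∎

We solve these inequalities by replacing $M$ with $\hat M$. For fixed $t$, put $g_0=1$ and
$$g_k=H(\xi^t_1,\dots,\xi^t_k),\qquad G_k=g_k\hat M_k^t .$$
The sequence $g_k$ is nonincreasing.

**Lemma 5.** *There is an event $\mathcal E_t$, with $P(\mathcal E_t^c)=O(n^{-a})$ for every $a$, on which*
$$\theta\sum_{0\le k<N}G_k\le2,\tag{5}$$
$$R_t\ge\theta\sum_{0\le k<N}G_k(D_{t-1-k}-1)-3\theta,\qquad R_{t+1}\le\theta\sum_{0\le k<N}G_k(D_{t-k}-1)+3\theta.\tag{6}$$

*Proof.* **Step 1: sensitivity to the initial stock.** For a plan of length $m$ with initial stock $x>0$, put
$$\omega=-\partial_x\log H,\qquad\Delta=-\log H-\theta\xi_m-m\log(1-\theta).$$
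We claim that
$$x(\omega-\theta)^2\le2\Delta.\tag{7}$$
As in the phase representation of van Jaarsveld and Arts (2024), $H$ is the probability of $A=\{\Pi(\xi_k)<k,\ k\le m\}$ for a unit-rate Poisson process $\Pi$. The count $Y=\Pi(\xi_m)-\Pi(\xi_m-x)$ is Poisson with mean $x$, and differentiation gives $E[Y\mid A]=(1-\omega)x$.

Let $\tilde P$ be the Poisson law of rate $1-\theta$ on $[0,\xi_m]$. On $A$ we have $dP/d\tilde P\le e^{-\theta\xi_m}(1-\theta)^{-m}$, so $P(\cdot\mid A)\le e^\Delta\tilde P$. By Jensen's inequality, for every real $s$,
$$s(1-\omega)x\le\Delta+(1-\theta)x(e^s-1).$$
Optimizing in $s$ and using $a\log(a/b)-a+b\ge(a-b)^2/2$ for $a,b\in(0,1]$ gives (7).

**Step 2: observing one demand.** Suppose that $x\ge\theta n/2$ and $\Delta\le2\ell^2$. Let $U(d)$ be the final stockout probability given first demand $d$, and put
$$\Delta(d)=-\log U(d)-\theta(\xi_m-d)-(m-1)\log(1-\theta).$$
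For $d\le x$ this is the value of $\Delta$ for the remaining plan, and for $d>x$ it exceeds that value. So $\Delta(d)\ge0$. From $H=E[U(D)]$,
$$e^{-\Delta}=\int_0^\infty(1-\theta)e^{-(1-\theta)y}e^{-\Delta(y)}\,dy .$$
The range $y>\ell^3$ contributes at most $e^{-\ell^3/2}\le e^{-\Delta}/n$. By the mean value theorem, $|\Delta(d^*)-\Delta|\le2/n$ for some $d^*\le\ell^3$.

On $[0,\ell^3]$ we have $\Delta'(d)=\theta-\omega(d)$, where $\omega(d)$ belongs to the remaining plan. By (7), $\sqrt{\Delta(d)}$ is Lipschitz there with constant $\sqrt{2/(\theta n)}$. Hence
$$|\Delta(d)-\Delta|\le C\ell^4(\theta n)^{-1/2},\qquad0\le d\le\ell^3.\tag{8}$$

**Step 3: the event.** The plan at time $\tau$ has $\Delta^\tau=\theta(n/(1-\theta)-\xi_n^\tau)\ge0$. Let $\mathcal E_t$ be the event that, within $[t-3n,t+1]$:

* no stockout occurs and every demand is at most $\ell^2$;
* any $k\ge N$ consecutive demands sum to at most $k(1+\theta/4)$;
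* every $\Delta^\tau$ is at most $\ell^2$.

Union and Chernoff bounds handle the first two conditions. For the third, put $z=n/(1-\theta)-\ell^2/\theta$. Stirling's formula gives
$$P\{S_n>z\}\ge\frac{e^{-z}z^{n-1}}{(n-1)!}\ge cn^{-1/2}\alpha e^{\ell^2}.$$
If the next $n$ demands exceed the inventory position, one of these $n$ periods has a stockout. Thus $P\{\xi^\tau_n\le z\}P\{S_n>z\}\le n\alpha$, and $P\{\Delta^\tau>\ell^2\}\le Cn^{3/2}e^{-\ell^2}$.

On $\mathcal E_t$, for $t-2n\le\tau\le t+1$, we have $|R_\tau|\le2\ell^2/\theta$ and
$$I_\tau=\xi_n^{\tau-L}-\sum_{i=1}^LD_{\tau-i}\ge\theta n/2.$$
Let $t-N<\tau\le t$. The quantity $\log(M_k^\tau/\hat M_k^\tau)$ is the decrease of $\Delta$ when the plan at time $\tau-k$ is updated by its first $k$ demands. For $k\le N$, iterating (8) bounds its absolute value by
$$\eta=CN\ell^4(\theta n)^{-1/2}=o(1).$$
In particular, $\Delta\le2\ell^2$ holds throughout the iteration. For $N\le k\le L$ we have $\hat M_k^\tau\le e^{-k\theta^2/4}\le e^{-\ell^3/4}$ and $M_k^\tau\le e^{\ell^2}\hat M_k^\tau$.

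Put $\hat w_k^\tau=\hat M_k^\tau f_k^\tau$. These estimates and (7) give
$$|w_n^\tau-\theta|+\sum_{k\le N}|w_k^\tau-\hat w_k^\tau|+\sum_{N<k\le L}w_k^\tau\le C\eta .$$
Since $\theta\ge n^{-1/12}$, we have $\eta\ell^2/\theta=o(\theta^2)$. Subtract one throughout Lemma 4. We may then replace its weights by $\hat w_1,\dots,\hat w_N$ and $\theta$, with an error of at most $\theta^2$.

**Step 4: summation.** Conditioning on the first stockout gives $g_k=\sum_{j<k}g_jf_{k-j}^{t-j}$. Hence $G_k=\sum_{j<k}G_j\hat w_{k-j}^{t-j}$ for $k\ge1$. Suppose that $|z_j|\le2\ell^2/\theta$ and
$$z_j\ge a_j+\sum_{k=1}^N\hat w_k^{t-j}z_{j+k},\qquad0\le j<N.$$
Multiply by $G_j$ and sum. The terms in $z_1,\dots,z_{N-1}$ cancel, and each $z_k$ with $N\le k<2N$ has coefficient at most $G_k\le e^{-\ell^3/4}$. So $z_0\ge\sum_{j<N}G_ja_j-\theta$.

Taking $z_j=1$ and $a_j=\theta-\theta^2$ gives (5). Taking $z_j=R_{t-j}$ and then $z_j=-R_{t+1-j}$ gives (6). ∎

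### 5.2. Linearization

The weights $G_k$ depend on the orders themselves. If all orders equalled $q$, the ballot theorem (Takács 1967) would give
$$g_k=b_k(q)=E[(1-\Pi(kq)/k)^+].$$
This function is 1-Lipschitz in $q\ge0$. Its value at $q=1$ is
$$\gamma_k=\frac{e^{-k}k^k}{k!}\sim\frac1{\sqrt{2\pi k}},\qquad\gamma_0=1 .$$
Stirling's formula also gives $\gamma_k\le(k+1)^{-1/2}$ and $0\le\gamma_k-\gamma_{k+1}\le C(k+1)^{-3/2}$.

Let $\delta=\sup_k k^{-1}\sum_{j<k}|R_{t-j}|$. Then $|\xi_k^t-k|\le k\delta$ for $k\le L$. Monotonicity of $H$ and (F4) give
$$\max_{k\le L}|g_k-\gamma_k|\le\delta,\qquad\|\delta\|_2\le2\|R_t\|_2.\tag{9}$$
The next lemma shows that replacing $G_k$ by $\gamma_k$ costs only a small fraction of the quantity we are estimating.

**Lemma 6.** *Let $e_k=D_{t-i-k}-1$, where $i$ is $0$ or $1$. For every $\epsilon\in(0,1)$ and large $L$,*
$$\Big\|1_{\mathcal E_t}\Big(\theta\sum_{k<N}G_ke_k-\theta\sum_{k<K}\gamma_ke_k\Big)\Big\|_2\le C\epsilon\|R_t\|_2+C_\epsilon\theta ,$$
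*where $C$ does not depend on $\epsilon$.*

*Proof.* Drop the superscript $t$ and put $T_k=\theta\sum_{j<k}\hat M_je_j$. The first sum is then $\sum_{k<N}g_k(T_{k+1}-T_k)$.

Reveal demands backwards in time. Then $\hat M$ is a martingale. The term $\hat M_je_j$ has conditional mean zero if $i=1$ or $j=0$, and $\hat M_{j-1}\theta/(1-\theta)$ otherwise. Every fixed positive or negative power of $(1-\theta)e^{\theta D}$ has mean $1+O(\theta^2)$. The inequalities of Doob and Burkholder therefore give, for fixed $s\ge2$ and $0\le b-a\le K$,
$$\Big\|\max_{a\le k\le b}\Big(\frac{\hat M_k}{\hat M_a}\Big)^{\pm1}\Big\|_s\le C_s,\qquad\Big\|\max_{a\le k\le b}\frac{|T_k-T_a|}{\hat M_a}\Big\|_s\le C_s\theta\sqrt{b-a}.\tag{10}$$

Let $k_\nu=\lfloor(\nu\theta)^{-2}\rfloor$ for $\nu\ge1$, so that $k_1=K$, and let $W=\max_{k\le K}1/\hat M_k$. We work on $\mathcal E_t$. By (5) and monotonicity of $g$,
$$g_{k_\nu}\le2\theta\nu^2W.\tag{11}$$

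**Lags beyond $K$.** Consider a block $jK\le k<\min\{(j+1)K,N\}$ with $j\ge1$. By Abel summation, its contribution is at most
$$G_{jK}\max_{jK\le k\le(j+1)K}|T_k-T_{jK}|/\hat M_{jK}.$$
Applying (5) to the preceding block gives $G_{jK}\le4\theta W_j$, where $W_j=\max_{(j-1)K\le k<jK}\hat M_{jK}/\hat M_k$. By (11), also $G_{jK}\le2\theta W\hat M_{jK}$. Combining the two,
$$G_{jK}\le4\theta\,W_j^{7/8}W^{1/8}\hat M_{jK}^{1/8}.$$
Now $E[\hat M_{jK}^{1/2}]=(\sqrt{1-\theta}/(1-\theta/2))^{jK}\le e^{-cj}$. By Hölder's inequality and (10), the block has $L^2$ norm at most $C\theta e^{-cj}$. All these blocks together contribute $O(\theta)$.

**Replacing $g_k$ by $\gamma_k$ for $k<K$.** Partition these lags into cells $k_{\nu+1}\le k<k_\nu$. Put
$$O_\nu=\max_{k_{\nu+1}\le k\le k_\nu}|T_k-T_{k_{\nu+1}}|,\qquad\Omega_j=\sum_{\nu\ge j}O_\nu .$$
Cauchy–Schwarz gives $\sum_{j\le\nu<2j}\sqrt{k_\nu-k_{\nu+1}}\le1/(\theta\sqrt j)$. So (10) implies $\|\Omega_j\|_s\le C_sj^{-1/2}$. Let $J$ be the least $j$ with $\Omega_j\le\epsilon$. By Markov's inequality, each moment of $J$ is bounded uniformly in large $L$.

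On each cell $\gamma$ varies by at most $C\theta$. By (9), the monotone sequence $g$ varies there by at most $C\theta+2\delta$. Abel summation therefore bounds the contribution of the cells $\nu\ge J$ to $\sum_k(g_k-\gamma_k)(T_{k+1}-T_k)$ by $C(\delta+\theta)\epsilon$.

On the cells $\nu<J$, apply Abel summation to $g$ and $\gamma$ separately. By (11) their contribution is at most
$$(g_{k_J}+\gamma_{k_J})\,\Omega_1\le3\theta J^2W\Omega_1 .$$
By (9) and Hölder's inequality, the two contributions have total norm at most $C\epsilon\|R_t\|_2+C_\epsilon\theta$.

**Replacing $\hat M_k$ by one.** It remains to bound $\theta\sum_{k<K}\gamma_k(\hat M_k-1)e_k$. Its martingale part has variance at most $C\theta^4\sum_{k<K}k\gamma_k^2\le C\theta^2$. Its predictable part has norm at most $C\theta^2\sum_{k<K}\gamma_k\le C\theta$. ∎

We can now state the result in the original units.

**Theorem 3 (Bullwhip ratio near the threshold).** *Let demand be shifted exponential, and let $L\to\infty$ with $L^{-1/6}\le\rho\to0$. Under the $FP_3$-policy,*
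$$\frac{\operatorname{Var}(Q)}{\sigma^2}\sim\frac1\pi\,\rho\log\frac1\rho .$$
*Moreover,*
$$Q_t=\mu+\sqrt{2\rho}\sum_{0\le k<1/\rho}\frac{e^{-k}k^k}{k!}\,(D_{t-1-k}-\mu)+\varepsilon_t,\qquad E[\varepsilon_t^2]=o(\operatorname{Var}(Q)).$$

*Proof.* In normalized units put $Z_t=\theta\sum_{k<K}\gamma_k(D_{t-1-k}-1)$. Use the lower bound in (6) at time $t$ and the upper bound at time $t-1$, and apply Lemma 6 to both. The complement of $\mathcal E_t\cap\mathcal E_{t-1}$ contributes $o(\theta)$ to the $L^2$ norm, because $0\le Q_t\le2n$ and $\|Z_t\|_4\le C$. Hence
$$\|R_t-Z_t\|_2\le C\epsilon\big(\|R_t-Z_t\|_2+\|Z_t\|_2\big)+C_\epsilon\theta .$$
On the other hand, $E[Z_t]=0$ and
$$\|Z_t\|_2^2=\theta^2\sum_{k<K}\gamma_k^2\sim\frac{\theta^2}{2\pi}\log\frac1{\theta^2}\sim\frac1\pi\,\rho\log\frac1\rho .$$
In particular $\theta=o(\|Z_t\|_2)$. Letting $L\to\infty$ and then $\epsilon\to0$ gives $\|R_t-Z_t\|_2=o(\|Z_t\|_2)$. Finally, replacing $\theta$ by $\sqrt{2\rho}$ and $K$ by $1/\rho$ changes $Z_t$ by $o(\|Z_t\|_2)$. ∎

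## 6. Conclusions

The reverse bullwhip effect of the $FP_3$-policy does not require sales to be lost with any appreciable frequency. One demand carries little information about a stockout $L$ periods ahead (Lemma 1), and a small change in the newest order offsets that information (Lemma 3). For log-concave demand, orders are asymptotically constant exactly when $\log(1/\alpha)=o(L)$. The $PIL$-policy already passes on all demand variability when $L\alpha\to0$, which is consistent with the difference seen in simulation.

Some questions remain open. Theorem 3 is proved only for shifted exponential demand and $\rho\ge L^{-1/6}$, that is, for extremely high service levels. We expect its formula to hold for all log-concave demand whenever $\log L\ll\log(1/\alpha)\ll L$, but in that generality we have only the bound (3). It would also be useful to treat hyperexponential demand, which is not log-concave, and to decide whether the optimal policy has the same threshold.
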